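# Recruit or Overwrite: Initialisation Sets the Memory of Wide Erf Networks on Single-Neuron Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network facing a new task can re-use a specialised neuron or activate a dormant one. We determine which occurs in a wide two-layer erf network with one readout per task. Both layers follow population gradient flow, stopped at a small error, on single-neuron teachers with Gaussian inputs. At width $p$, the first layer starts near zero and the readouts start at scale $p^{-\beta}$, with $0<\beta<1/8$. We allow up to $p^c$ tasks for a small $c>0$, each nearly orthogonal to the past except for an arbitrary component along one stored teacher. Under regularity conditions on the readouts, and barring near ties, we prove that training carries out a discrete rule. Each task overwrites the most similar specialised neuron if their similarity exceeds an explicit threshold, and recruits one dormant neuron otherwise. The threshold depends only on the initial readout. In this regime the rule yields the Maslow's hammer forgetting profile and a capacity law for random tasks. It also shows that widening the network, or replacing Laplace readouts by Gaussian ones of equal variance, can turn retention of all tasks into retention of only the last.

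## 1 Introduction

A learner that stores each feature in its own neuron must decide whether a new experience deserves a new neuron. Adaptive resonance theory builds this decision into the architecture: an input updates the best-matching category if the match exceeds a *vigilance* parameter, and opens a new category otherwise (Carpenter & Grossberg, 1987). Networks trained by gradient descent have no such component, but face the same decision.

Lee et al. (2022) used this trade-off, which they called Maslow's hammer, to explain why forgetting is worst at intermediate task similarity (Ramasesh et al., 2021; Lee et al., 2021). Jarvis et al. (2025) observed that the explanation presupposes specialisation. They showed that initialisation controls both specialisation and the forgetting profile. Their closed-form analysis concerns linear networks. For the nonlinear teacher-student model, the evidence in these works is numerical and involves two tasks.

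Rigorous results cover neighbouring questions. Wang (2026) proves that a large weight imbalance selects one of several duplicate ReLU units. Ren et al. (2025) analyse a winner-take-all race for even activations of information exponent above two. Both treat one task. Forgetting has been analysed for linear regression (Evron et al., 2022; Goldfarb et al., 2024), near the kernel regime (Taheri et al., 2025), and by methods from statistical physics (Shan et al., 2024; Graldi et al., 2025). We know of no earlier theorem that determines which neuron learns which task along a growing task sequence in this model.

Our **main contributions**, for wide erf students, single-neuron teachers and an initialisation dominated by the readout, are as follows.

- We prove that gradient flow specialises and follows a **recruit-or-overwrite rule**, under assumptions (A1)–(A4) below (Theorem 1).
- We compute the **vigilance** of this rule. Up to a factor close to one, it is fixed by the min-entropy of the initial readout.
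- For Gaussian and Laplace readouts, we obtain the limiting two-task **forgetting profile** outside a narrow window around the vigilance (Corollary 2).
- For the same readouts, we derive a **capacity law** for subpolynomially many random tasks (Corollary 3).

Sec. 2 defines the model and Sec. 3 explains the mechanism. Sec. 4 states the results and Sec. 5 discusses their limits. The proofs are in the appendices.

## 2 The teacher-student framework

Let $x\sim\mathcal N(0,\mathrm{Id}_d)$ and $\phi(z)=\operatorname{erf}(z/\sqrt2)$. Task $k\in\{1,\dots,T\}$ has teacher $\phi(u_k\cdot x)$, with $|u_k|=1$. The generalisation error of a student on a teacher $u$ is

$$
\mathcal E=\frac12\,\mathbb E\Big(\sum_{i=1}^p h_i\phi(w_i\cdot x)-\phi(u\cdot x)\Big)^2 .
$$

The first layer is shared between tasks. Each task receives a fresh readout $h$, and both layers follow gradient flow until $\mathcal E$ first falls to a tolerance $\varepsilon$. That readout is then frozen and used whenever the task is tested. There is no replay or regularisation. This is the small-learning-rate limit of the continual learning model of Jarvis et al. (2025), with one teacher neuron of unit readout.

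Put $v_i=w_i/\sqrt{1+|w_i|^2}$ and $v_*=u/\sqrt2$. The standard identity

$$\mathbb E\,\phi(w_i\cdot x)\phi(w_l\cdot x)=\tfrac2\pi\arcsin(v_i\cdot v_l)$$

gives the error in closed form (Saad & Solla, 1995). We measure time so that the flow descends $L=\frac\pi2\mathcal E$. Writing $\kappa(z)=\arcsin z-z=\sum_{m=3,5,\dots}\kappa_mz^m$, with all $\kappa_m>0$, we have

$$
L=\frac12|e|^2+\frac12\sum_m\kappa_m\Big|v_*^{\otimes m}-\sum_ih_iv_i^{\otimes m}\Big|^2,
\qquad e=v_*-\sum_ih_iv_i. \tag{1}
$$

We call $e$ the linear residual, and write $q_i=w_i\cdot u$.

## 3 Specialisation explained by two clocks

This section derives the threshold informally. The picture is a nonlinear version of the neural race (Saxe et al., 2022). It draws on the separation of time scales between polynomial degrees (Berthier et al., 2023) and on the comparison of blow-up times (Ren et al., 2025).

### 3.1 The clock for activation

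Call a unit dormant if $w_i$ is near zero. For the initial readout restricted to the dormant units, define

$$
r=\max_i|h_i|,\qquad H=\sum_ih_i^2,\qquad n=\frac H{r^2},\qquad \nu_i=\frac{h_i^2}{r^2},\qquad \chi=\frac1n\sum_i\nu_i^2 .
$$

Order these units so that $1=\nu_1\ge\nu_2\ge\cdots$. Note that $\log n$ is the min-entropy of the distribution $h_i^2/H$.

When $H$ is large, the dormant units cancel the linear residual almost at once, by moving to $w_i\approx h_iv_*/H$. A linear network would stop there, with a shared representation. In the erf network, the cubic term in (1) keeps pushing $q_i$ at rate $h_iq_i^2/(4\sqrt2)$, while $e$ is held near zero. In the variables $x_i=\sqrt2Hq_i/h_i$ and $\theta=t/(8n)$, this gives

$$
\frac{dx_i}{d\theta}=\nu_ix_i^2-\frac1n\sum_l\nu_l^2x_l^2,\qquad x_i(0)=1. \tag{2}
$$

If $\chi\le1/4$, the leader $x_1$ blows up at a time $\theta_*\in[1,1/(1-\chi)]$ (Lemma 4). Activation therefore takes time

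$$\tau_0=8n\theta_* .$$

### 3.2 The clock for re-use

Now consider a specialised unit with $|w|=1$ and small overlap $q$ with the new teacher. The dormant units have removed the linear signal, so it too sees only the cubic one. Its readout relaxes to $q^3/(48\kappa(\frac12))$, after which $\dot q\approx q^5/(768\kappa(\frac12))$. Since $\kappa(\frac12)=(\pi-3)/6$, re-use takes time $32(\pi-3)/q^4$.

The two clocks agree when $|q|$ equals the **vigilance**

$$
\gamma_c=\left(\frac{4(\pi-3)}{n\,\theta_*}\right)^{1/4}. \tag{3}
$$

## 4 Continual learning

### 4.1 Gradient flow recruits or overwrites

**The rule.** Maintain a set $A$ of active units, initially empty. Each $j\in A$ stores a unit vector $m_j$. On task $k$, compute $\gamma_c$ from the new readout restricted to the units outside $A$.

- **Overwrite.** If $\max_{j\in A}|m_j\cdot u_k|>\gamma_c$, assign the task to the maximiser $j$ and replace $m_j$ by $\operatorname{sign}(m_j\cdot u_k)\,u_k$.
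- **Recruit.** Otherwise assign it to the unit $i\notin A$ with the largest $|h_i|$. Add $i$ to $A$ and set $m_i=\operatorname{sign}(h_i)\,u_k$.

The assumptions involve a slack parameter $\Lambda$. They can be checked by running the rule, without solving the gradient flow.

**(A1) Size.** There are $T\le\Lambda$ tasks, and initially $|w_i|\le p^{\beta-1}$ for all $i$.

**(A2) Readouts.** The initial readout entries have prescribed magnitudes, at most $\Lambda p^{-\beta}$, and independent uniform signs. On the units outside $A$, each readout satisfies
$$r\ge p^{-\beta}/\Lambda,\qquad n\ge p/\Lambda,\qquad \chi\le1/4,\qquad \nu_2\le1-1/\Lambda .$$

**(A3) Tasks.** Let $V_k$ be the span of the initial first-layer vectors and $u_1,\dots,u_{k-1}$. The projection of $u_k$ onto $V_k$ lies within $\Lambda p^{-1/4}$ of $\gamma m_j$, for some currently stored $m_j$ and some $\gamma\in[-1,1]$. For $k=1$, it lies within this distance of zero.

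**(A4) No near ties.** Among $\gamma_c$ and the numbers $|m_j\cdot u_k|$, $j\in A$, the largest exceeds each of the others by at least $p^{-1/4}/\Lambda$.

For example, with a zero first layer, (A3) holds for every chain $u_{k+1}=\gamma_ku_k+\sqrt{1-\gamma_k^2}\,u_k^{\rm aux}$ built from fresh orthogonal directions, whatever the similarities $\gamma_k$.

**Theorem 1.** *Fix $\beta\in(0,1/8)$. There are $c>0$ and $\Lambda_0$, depending only on $\beta$, such that the following holds in every dimension $d$. Let $\Lambda_0\le\Lambda\le p^c$ and $p^{-6c}\le\varepsilon\le\Lambda^{-6}$, and assume (A1)–(A4). With probability at least $1-p^{-1/2}$, every task reaches the tolerance within time $12p$, and after every task:*

1. *The network is specialised as the rule prescribes:*
$$|w_j-m_j|\le\Lambda^{-2}\quad(j\in A),\qquad \sum_{i\notin A}|w_i|^2\le p^{-1/2}.$$
2. *The error on any task $s$ seen so far is within $\Lambda^{-2}$ of*
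$$\frac13-\frac2\pi\arcsin\frac{m\cdot m'}2 .$$
*Here $m$ is the vector stored by task $s$, and $m'$ is the vector now stored in the same unit.*

In particular, a task keeps a vanishing error until its unit is overwritten.

### 4.2 Vigilance underlies Maslow's hammer

For the rest of Sec. 4, let $p\to\infty$ with $\beta$ fixed and $\varepsilon=p^{-6c}$. The first layer starts at zero. The readout entries are i.i.d. centred Gaussian or Laplace variables of variance $p^{-2\beta}$. Put

$$
n_p=\frac p{2\log p}\ \ \text{(Gaussian)},\qquad
n_p=\frac{2p}{\log^2p}\ \ \text{(Laplace)},\qquad
\gamma_p=\Big(\frac{4(\pi-3)}{n_p}\Big)^{1/4}.
$$

**Corollary 2.** *In this setting, take two tasks with $u_1\cdot u_2=\gamma\in[0,1]$, where $\gamma$ may depend on $p$. Let $F$ be the error on the first task after learning the second. For each fixed $\delta>0$, in probability,*

$$
F=\begin{cases}
o(1), & \gamma\le(1-\delta)\gamma_p,\\[2pt]
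\frac13-\frac2\pi\arcsin\frac\gamma2+o(1), & \gamma\ge(1+\delta)\gamma_p.
\end{cases}
$$

Forgetting thus jumps from $0$ to $1/3$ at the vigilance, and then decreases to $0$ at $\gamma=1$. The second branch is the cost of complete re-use considered by Lee et al. (2022). Because $\gamma_p\to0$, a wide specialised network looks monotonic when tested only at fixed positive similarities.

### 4.3 Vigilance sets the memory capacity

Now let the teachers be independent and uniform on the sphere. Let $N$ count the tasks whose error is below $1/6$ at the end of the sequence, and define

$$I=\frac{d\gamma_p^2}2=d\,\sqrt{\frac{\pi-3}{n_p}} .$$

**Corollary 3.** *In the setting of Sec. 4.2, suppose $T\le p^{c/4}$ and $d\ge p^{1/2-c/4}$. With probability tending to one, every final error is $o(1)$ or $\frac13+o(1)$, and:*

- *(a) If $I\to\infty$ and $\log T\le(\frac12-\delta)I$ for a fixed $\delta>0$, then $N=T$.*
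- *(b) If $T\to\infty$, $T=p^{o(1)}$ and $I/\log\log p\to\infty$, then*
$$\log N=(1+o(1))\min\{\log T,\,I\}.$$
- *(c) If $T\sqrt I\to0$, then $N=1$.*

In (b), memory saturates at $\exp((1+o(1))I)$ tasks while almost every unit is still dormant. Beyond that point, some stored teacher resembles each new one closely enough to be overwritten.

Two consequences hold for any fixed number of tasks.

**Width can destroy memory.** With Gaussian readouts, width $p=d^2$ retains every task, whereas width $p\sim d^2\log^2d$ retains only the last. This contrasts with the benefit of width reported by Mirzadeh et al. (2022). It is consistent with the finding of Graldi et al. (2025) that this benefit comes from lazy training.

**The shape of the initial distribution matters.** At $d\sim\sqrt p\,(\log p)^{-3/4}$, Laplace readouts retain every task. Gaussian readouts of the same variance retain only the last.

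## 5 Limitations and perspectives

The results concern population gradient flow, the erf activation and single-neuron teachers. They are asymptotic, the exponent $c$ is very small, and we have not optimised the range of $\beta$. They do not describe training far beyond the tolerance, or the two-unit students of Jarvis et al. (2025).

Assumption (A3) excludes tasks that strongly resemble several stored teachers, and (A2) excludes uniformly distributed readouts. Several units may move together in those cases. Extensions to multi-neuron teachers and to elastic weight consolidation remain open.

## Appendix A. Dynamics and conventions

For each unit put $y=|v|^2$, $z=v\cdot v_*$ and $J=\partial v/\partial w=\sqrt{1-y}\,(\mathrm{Id}-vv^\top)$. Differentiating (1) gives

$$
\begin{aligned}
\dot h&=\kappa(z)-h\kappa(y)+a,\\
\dot w&=hJ\big[\kappa'(z)v_*-h\kappa'(y)v+b\big]
=h\sqrt{1-y}\,\kappa'(z)v_*-\mu w+hJb,
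\end{aligned}\tag{4}
$$

where $\mu=(1-y)\big[hz\kappa'(z)+h^2(1-y)\kappa'(y)\big]$. The remaining interactions enter through

$$
a_i=e\cdot v_i-\sum_{l\ne i}h_l\kappa(v_i\cdot v_l),\qquad
b_i=e-\sum_{l\ne i}h_l\kappa'(v_i\cdot v_l)v_l .
$$

Let $M=\sum_l|h_l||v_l|^3$. Since $\kappa(z)=z^3/6+O(z^5)$, any unit with $|w_i|\le1/2$ satisfies

$$
\begin{aligned}
\dot h_i&=e\cdot v_i+O\big((1+M)|w_i|^3\big),\\
\dot w_i&=h_iJ_ie+\frac{h_iq_i^2}{4\sqrt2}\,u+O\big(|h_i||w_i|^2(M+|w_i|^2)\big).
\end{aligned}\tag{5}
$$

We use the scales

$$
g=p^{-1/4},\qquad \rho=p^{\beta-1},\qquad t_0=\log^2p,\qquad P=p^{\alpha},\quad \alpha=10^{-3}\min\{\beta,\tfrac18-\beta\}.
$$

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $c_0$ denotes a small positive absolute constant. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\Lambda\log p)^CY$ for an absolute constant $C$.

Only finitely many exponents $C$ occur, and none depends on the task index. We choose $c$ small and $\Lambda_0$ large, which forces $p$ to be large. We may thus assume that every factor hidden by $\prec$ is at most $P^{1/10}$, and that $\varepsilon\ge1/P$.

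By (A2), the quantities $pr\rho$, $H\rho/r$ and their reciprocals are $O_\prec(1)$. We also use the following freely:

$$
r+g\prec P^{-1000},\qquad \frac1H\prec P^{-1000}g^3,\qquad p^{-1/2}\prec P^{-1000}r^4 . \tag{6}
$$

## Appendix B. The race and the single-unit dynamics

**Lemma 4 (dormant race).** *Suppose $\chi\le1/4$. The solution of (2) satisfies $|x_i|\le x_1$ and $(1-\chi)x_1^2\le x_1'\le x_1^2$. Hence it blows up at a time $\theta_*\in[1,1/(1-\chi)]$, and*

$$x_1(\theta)\le\frac4{3(\theta_*-\theta)},\qquad \int_0^\theta x_1\le\frac43\log x_1(\theta).$$

*If $\nu_2\le1-1/\Lambda$, then $|x_i|\le2\Lambda^2$ for all $i\ge2$ while $x_1<n$.*

*Proof.* For $i<l$, the difference $x_i-x_l$ solves a linear equation with forcing $(\nu_i-\nu_l)x_i^2\ge0$. Hence $x_1\ge x_2\ge\cdots$.

While all $|x_i|\le x_1$, the subtracted term in (2) is at most $\chi x_1^2$. Then $(x_1+x_i)'\ge(1-2\chi)x_1^2>0$, so this bound persists. The claims about $x_1$ follow.

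The sum $\sum_i\nu_ix_i=n$ is conserved, so $x_2>0$ while $x_1<n$. During that time, $(1/x_2-1/x_1)'\ge1-\nu_2\ge1/\Lambda$. Since $1/x_1\ge\max\{1-\theta,0\}$, we get $x_2\le\Lambda$. Finally, $x_i\ge x_2-\int x_2^2\ge-\frac43\Lambda^2$. ∎

Define the clock of an active unit by

$$\tau(w)=\frac{24\,\kappa(y)}{(1-y)^3q^4}\in(0,\infty].$$

It equals $32(\pi-3)/q^4$ when $|w|=1$.

**Lemma 5 (countdown).** *Let $(h,w)$ solve (4) on an initial interval of length at most $20p$, with $h(0)\prec r$ and $\big||w(0)|-1\big|\le1/10$. Suppose that throughout the interval*

$$|q|\le2P^{-60},\qquad a\prec\exp(-Ht/2)+P^{-100}g^3,\qquad b\prec\exp(-Ht/2)+P^{-100}g^2 .$$

*Put $\Gamma=|q|+g$. Then:*

1. *$h\prec P^{-180}$ and $|w|-|w(0)|\prec P^{-100}$. For $t\le t_0$, also $q-q(0)\prec P^{-100}\Gamma(0)$.*
2. *For $t\ge t_0$, $h=\kappa(z)/\kappa(y)+O_\prec(P^{-100}\Gamma^3)$.*
3. *$\tau(w(t))\ge\min\{\tau(w(0)),20p\}-t-O_\prec(pP^{-100})$. If $\tau(w(0))\le20p$, then $\tau(w(t))=\tau(w(0))-t+O_\prec(pP^{-100})$.*

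*Proof.* By continuity we may assume $1/2\le|w|\le2$, since item 1 improves this bound. Then $\kappa(y)\ge c_0$, and variation of constants gives $h\prec P^{-180}$. From (4),

$$
\dot q\prec|h|\big(\Gamma^2+|h|\Gamma+\exp(-Ht/2)\big),\qquad
\Big|\frac{d|w|}{dt}\Big|\lesssim|h|\big(\Gamma^3+|h|+|b|\big).
$$

On any window of length $t_0$, therefore, $q$ changes by $O_\prec(P^{-240}\Gamma)$ and $|w|$ by $O_\prec(P^{-240})$. Freezing $\kappa(y)$ and $\kappa(z)$ on $[t-t_0,t]$ and applying variation of constants proves item 2.

Substituting item 2 into (4) gives, for $t\ge t_0$,

$$\dot q=\frac{(1-y)^3}{96\,\kappa(y)}\,q^5+O_\prec(P^{-100}\Gamma^5).$$

Thus $d|q|/dt\gtrsim|q|^5$ whenever $|q|\ge g$. It follows that $\int\Gamma^5\lesssim P^{-60}$ and $\int\Gamma^6\lesssim P^{-120}$. Since $d|w|/dt\prec\Gamma^6+P^{-100}\Gamma^5$ after $t_0$, item 1 follows.

Now freeze $y$ at $y(0)$ in the definition of $\tau$. This changes $\tau$ by a factor $1+O_\prec(P^{-100})$. Whenever the frozen clock is at most $40p$, we have $\Gamma\lesssim|q|$, so after $t_0$ its derivative is $-1+O_\prec(P^{-100})$. Together with item 1, this proves item 3. ∎

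Without $a$ and $b$, system (4) is gradient ascent on the gain

$$G=h\kappa(z)-\tfrac12h^2\kappa(y).$$

The corresponding loss is $\ell=\frac12\kappa(\frac12)-G=\frac12\sum_m\kappa_m|hv^{\otimes m}-v_*^{\otimes m}|^2$.

**Lemma 6 (capture).** *There is an absolute constant $K\ge4$ with the following property. Let $0<\upsilon\le\kappa(\frac12)/4$. Suppose $(h,w)$ solves (4), starting with $|h|,|w|\le2$ and $G\ge\upsilon$. Suppose also that $|a|+|b|\le c_0\upsilon$ and $\int(|a|+|b|)\le1$. Then $|h|+|w|\le K$ and $G\ge\upsilon$ throughout, and $\ell\le\upsilon$ after time $O(1/\upsilon)$.*

*Moreover, every point with $|h|+|w|\le2K$ lies within $O(\sqrt\ell)$ of one of $\pm(1,u)$.*

*Proof. Confinement.* While $G>0$, the numbers $h$ and $z$ have the same nonzero sign. By symmetry take both positive. Then $h\kappa(y)<2\kappa(z)$.

The function $\Theta(x)=x\kappa'(x)/\kappa(x)$ is at least $3$ and strictly increasing on $(0,1)$, because the coefficients $\kappa_m$ are positive. Define a nonlinear analogue of the weight imbalance:

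$$
B=\frac{h^2}2-\Psi(|w|),\qquad \Psi(R)=\int_0^R\frac{x(1+x^2)}{\Theta\big(x^2/(1+x^2)\big)}\,dx .
$$

The function $\Psi$ is unbounded, since $\Theta(y)\lesssim(1-y)^{-1/2}$. Using $Jw=(1-y)v$ in (4), we find

$$
\Big|\dot B-h\kappa(z)\Big(1-\frac{\Theta(z)}{\Theta(y)}\Big)\Big|\le h(|a|+|b|).
$$

If $|w|\ge2$, then $z\le\sqrt{y/2}\le y$, so $h<2$ and $\dot B\ge-2(|a|+|b|)$. Integrating over an excursion above $|w|=2$ gives $\Psi(|w|)\le\Psi(2)+4$.

If $h\ge2$, then $z>y$, so $\dot B\le h(|a|+|b|)$. Integrating over an excursion above $h=2$ gives $h^2/2\le\Psi(2)+6+\sup h$. These two bounds define $K$.

*Convergence.* At a critical point with $G>0$, we have $\kappa(z)=h\kappa(y)$ and $\kappa'(z)v_*=h\kappa'(y)v$. Taking the inner product with $v$ gives $\Theta(z)=\Theta(y)$. Hence $z=y$, $h=1$ and $v=v_*$. So the only such critical points are $\pm(1,u)$.

Łojasiewicz's (1963) inequality states that a real-analytic $f$ satisfies $|f-f(x_0)|^\vartheta\le C|\nabla f|$ near any point $x_0$, for some $C$ and $\vartheta<1$. By compactness,

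$$|\nabla G|\gtrsim\min\{G,\ell\}\qquad\text{on }\{G\ge0,\ |h|+|w|\le K\}.$$

The constant is independent of $d$, because rotations fixing $u$ reduce the inequality to $d=2$. For small $c_0$, we obtain $\dot G\gtrsim\min\{G,\ell\}^2$ whenever this minimum is at least $\upsilon$. This keeps $G\ge\upsilon$ and gives the time bound.

*Distance.* The zeros of $\ell$ are critical points with $G>0$, so they are $\pm(1,u)$. A null vector $(\delta h,\delta v)$ of the Hessian at $(1,u)$ must annihilate the differential of $hv^{\otimes m}$ for $m=3$ and $m=5$. This forces $\delta v=\lambda v_*$ and $\delta h+3\lambda=\delta h+5\lambda=0$. Both zeros are therefore nondegenerate, and compactness gives the last claim. ∎

## Appendix C. One task

Split the units into an active set $A$, with $|A|\le\Lambda$, and a dormant set $D$. Write $\tau_j=\tau(w_j(0))$ for $j\in A$.

**Proposition 7.** *Suppose the readout magnitudes satisfy (A2). At time zero, suppose that for distinct $j,l\in A$ and all $i\in D$,*

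$$
\big||w_j|-1\big|\le\tfrac1{10},\qquad |w_j\cdot w_l|\le Pg,\qquad |w_i|\le P\rho,\qquad \Big|\sum_{i\in D}h_iw_i\Big|\le1. \tag{7}
$$

*Suppose also that one of two cases holds at time zero.*

- ***Fast.*** *Some $\star\in A$ has $|q_\star|\ge P^{-60}$, and all other active units have $|q_j|\le Pg$.*
- ***Slow.*** *We have $|q_j|<P^{-60}$ on $A$ and $|q_i|\le P^{-58}\rho$ on $D$. Among $\tau_0$ and the $\tau_j$, the smallest, $\tau_\star$, precedes all others by at least $p/\Lambda^7$. Here $\star$ is the corresponding unit, with $\tau_0$ belonging to the dormant leader.*

*Put $A'=A\setminus\{\star\}$ and $D'=D\setminus\{\star\}$. The tolerance is reached by time $12p$, and at that moment:*

1. *$(h_\star,w_\star)=\sigma(1,u)+O(\sqrt\varepsilon)$, where $\sigma$ is the sign of $q_\star(0)$ if $\star\in A$ and of $h_\star(0)$ otherwise. Also $w_\star=c_1u+c_2w_\star(0)+O_\prec(g)$, with $|c_1|\lesssim1$ and $0<c_2\le1+1/P$.*
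2. *For $j\in A'$, $w_j=(1+O_\prec(r^2))\,w_j(0)+O_\prec(g)$.*
3. *For $i\in D'$, $w_i=w_i(0)+h_i(0)(S+\zeta_iu)+O_\prec(\rho/P)$. The common vector $S$ and the scalars $\zeta_i$ are $O_\prec(1/H)$, and the $\zeta_i$ do not depend on the signs of the new readout.*
4. *All readout entries other than $h_\star$ are $O_\prec(r)$, and $|\sum_{D'}h_iw_i|\lesssim\sqrt\varepsilon$.*

*Proof.* Define the end $t_1$ of the race as follows. In the fast case, $t_1=0$. In the slow case with $\star\in A$, it is the first time that $|q_\star|=2P^{-60}$. If $\star\in D$, it is the time at which the solution of (2) has $x_1(t/(8n))=P^6$.

We use a continuity argument for $t\le\min\{12p,\ t_1+p/P^5\}$, ending at the time $t_3$ constructed in Step 5. Assume the following bounds. Each will be recovered with room to spare, so none can be the first to fail.

- **(B1)** For $i\in D'$: $|w_i|\le2P\rho$ and $|h_i-h_i(0)|\le\rho$.
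- **(B2)** $|h_\star|+|w_\star|\le2K$.
- **(B3)** For $j\in A'$: $|h_j|\le1$, $\frac12\le|w_j|\le2$ and $|q_j|\le2Pg$. Also $|w_j\cdot w_l|\le10KPg$ for every other $l\in A\cup\{\star\}$.
- **(B4)** Up to $t_1$: $|h_l|\le P^{-170}$ on $A\cup\{\star\}$. If $\star\in D$, also $|w_\star|\le P^7\rho$ and $|h_\star-h_\star(0)|\le\rho$ up to $t_1$.

**Step 1: the linear residual is negligible.** By (7), $L(0)\lesssim1$. Hence $|e|\lesssim1$ and $\int|\nabla L|^2\lesssim1$. Also $M\prec1$.

Insert (5), for $i\in D'$, into $\dot e=-\sum_i(\dot h_iv_i+h_iJ_i\dot w_i)$. The terms linear in $e$ are $-\sum_{D'}(v_iv_i^\top+h_i^2J_i^2)e$, and the matrix in this sum is at least $\frac H2\mathrm{Id}$. Thus

$$\frac{d|e|}{dt}\le-\frac H2|e|+O_\prec(P^2/p+U),$$

where $U$ is the joint speed of the units in $A\cup\{\star\}$. We have $U\prec1$, and $\int U\lesssim\sqrt p$ by Cauchy–Schwarz. With $\omega=|e|+P^3\rho^2$, it follows that

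$$\omega\prec\exp(-Ht/2)+1/H,\qquad \int\omega\prec\sqrt p/H\prec g. \tag{8}$$

The units of $D'$ contribute $O_\prec(P^3\rho^2)$ to $M$ and to the sums in $a_j$ and $b_j$. For $j\in A\cup\{\star\}$, let $Q_j$ be the largest $|h_l|$ among the other units of that set. By (B3),

$$a_j\prec\omega+P^3g^3Q_j,\qquad b_j\prec\omega+P^2g^2Q_j. \tag{9}$$

Variation of constants in (4), followed by (9), gives

$$
\begin{aligned}
h_j&\prec r\exp(-c_0t)+P^3g^3\qquad(j\in A'),\\
|a_\star|+|b_\star|&\prec\omega+rP^2g^2\exp(-c_0t)+P^5g^5 .
\end{aligned}\tag{10}
$$

**Step 2: the dormant units.** Put $S=\int_0^te$, and define $\xi_i$ by $w_i=w_i(0)+h_i(0)S+\xi_i$. Consider $i\in D'$, or a dormant winner before $t_1$. Equations (5) and (8) give

$$h_i-h_i(0)\prec P^7\rho g+p(P^7\rho)^3\prec\rho/P,$$

which improves the dormant readout bounds. They also give

$$\dot\xi_i=\frac{h_i(0)q_i^2}{4\sqrt2}\,u+O_\prec\big(\rho|e|+r|w_i|^2(M+P^{-170})\big). \tag{11}$$

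Before $t_1$ we have $M\prec P^{-170}$, so the error in (11) integrates to $O_\prec(\rho P^{-150})$. At all times, the definition of $e$ and (B1) give

$$\sum_{D'}h_i(0)w_i=v_*-e-\sum_{A\cup\{\star\}}h_lv_l+O_\prec(P^{-170}). \tag{12}$$

**Step 3: the race in the slow case.** By (8), (9) and (B4), Lemma 5 applies to every active unit on $[0,t_1]$. This improves their readout bounds in (B4).

If $\star\in A$, the lemma gives $t_1>t_0$ and $t_1=\tau_\star+O_\prec(pP^{-100})$. If $\star\in D$, then $t_1<\tau_\star$. Since $\tau_\star\le\tau_0<11p$, we have $t_1+p/P^5<12p$ in both cases.

The clock of each $j\in A'$ stays above $p/(2\Lambda^7)$. Hence

$$q_j\prec g,\qquad h_j\prec g^3,\qquad b_j\prec g^2\qquad\text{on }[t_0,t_1]. \tag{13}$$

For $i\in D$, put $X_i=\sqrt2Hq_i/r$ and $\eta_i=h_i(0)/r$, and use the time $\theta=t/(8n)$. By (11) and the initial bound on $q_i$,

$$X_i=\eta_i\Big(\sqrt2H\,S\cdot u+\int_0^\theta X_i^2\Big)+O_\prec(P^{-58}).$$

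For $t\ge1$, equation (12) gives $\frac1n\sum_D\eta_iX_i=1+O_\prec(P^{-170})$. Eliminating $S\cdot u$ yields

$$X_i=\eta_i\Big(1+\int_0^\theta\Big[X_i^2-\frac1n\sum_l\nu_lX_l^2\Big]\Big)+O_\prec(P^{-58}).$$

The functions $\eta_ix_i$ solve this equation without error. The interval $t\le1$ contributes only $O_\prec(P^{14}/n)$ to the integrals.

Let $\Delta=\max_i|X_i-\eta_ix_i|$ for $t\ge1$. While $\Delta\le1$, we have $\Delta\le O_\prec(P^{-58})+6\int x_1\Delta$. Grönwall's inequality and Lemma 4 give

$$\Delta\prec P^{-58}x_1^8\le P^{-10}.$$

Here $x_1\le P^6$ holds by definition if $\star\in D$. If $\star\in A$, the gap between the clocks and Lemma 4 give the stronger bound $x_1\prec1$.

By Lemma 4, all $i\in D'$ therefore have $X_i\prec1$, and (11) gives $\xi_i\prec\rho$ on $[0,t_1]$. More precisely,

$$
\xi_i(t_1)=h_i(0)\zeta_iu+O_\prec(\rho/P),\qquad
\zeta_i=\frac1{\sqrt2H}\int_0^{\bar\theta}\nu_ix_i^2\,d\theta .
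$$

We take $\bar\theta=\tau_\star/(8n)$ if $\star\in A$ and $\bar\theta=t_1/(8n)$ otherwise. Neither depends on the readout signs. In the fast case we take $\zeta_i=0$.

**Step 4: the dormant losers stay dormant.** After $t_1$, equation (11) shows that $\xi_i$ changes by $O_\prec(\rho g+rP^2\rho^2\cdot p/P^5)=O_\prec(\rho/P^3)$. So $\xi_i\prec\rho$ on $D'$ at all times.

The right side of (12) is $O_\prec(1)$. Substituting the definition of $\xi_i$ on its left side and using (7) gives

$$S\prec1/H. \tag{14}$$

Thus $w_i-w_i(0)\prec\rho$ on $D'$. This improves (B1), and item 3 holds at all times after $t_1$.

For a dormant winner, (11), (14) and Step 3 show that, up to $t_1$, its component orthogonal to $u$ is $O_\prec(P\rho)$ and $q_\star\prec P^6\rho$. This completes the improvement of (B4).

**Step 5: the winner converges.** We first find a time $t_2\ge P^{-2}$, with $0\le t_2-t_1\prec p/P^6$, at which the winner has gain $G\ge p^{-1/2}$. We drop the index $\star$.

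*Fast case.* Take $t_2=P^{-2}$. On $[0,t_2]$ we have $|\dot q|\lesssim|q|+|b|$, $|\dot w|\lesssim1$ and $\int(|a|+|b|)\prec g$. Hence $z=(1+o(1))z(0)$. By (6), $h(t_2)=(1+o(1))\,t_2\kappa(z(0))$, so $G\gtrsim P^{-362}\gg p^{-1/2}$.

*Slow case, active winner.* Take $t_2=t_1$. Lemma 5 gives $G=(1+o(1))\kappa(z)^2/(2\kappa(y))\gtrsim P^{-360}$. It also shows that $q$ keeps its sign, and that $hz>0$ on $[t_0,t_1]$.

*Dormant winner.* By symmetry assume $h(0)=r$. Define the increasing function

$$Y(t)=q(t_1)+\frac r{4\sqrt2}\int_{t_1}^tq^2 .$$

Step 3 gives $P^6\rho\prec Y(t_1)$. Let $t_2$ be the time at which $Y=r/P$. We claim that until then

$$|w-Yu|\le Y/2,\qquad |h-r|\le Y .$$

While these bounds hold, $\dot Y$ is comparable to $rY^2$, and $M\prec r$ by (10). Equation (5) then gives

$$|\dot w-\dot Yu-re|+|\dot h|\prec Y|e|+\dot Y/P .$$

Integrate from $t_1$, using (8), (14) and the monotonicity of $Y$. The result is $|w-Yu|+|h-r|\prec P\rho+Yg+Y/P\prec Y/P$, which proves the claim by continuity. Consequently $t_2-t_1\lesssim1/(rY(t_1))\prec p/P^6$. At $t_2$ we have $G\gtrsim r^4/P^3\gg p^{-1/2}$, by (6).

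In all three cases, $|h|=o(1)$ and $|w|\le2$ up to $t_2$. Afterwards, (8) and (10) give $|a|+|b|\prec p^{-1/2}/P$. Apply Lemma 6 with $\upsilon=p^{-1/2}$. It improves (B2) and gives $\ell\le p^{-1/2}$ at a time $t_3=t_2+O(\sqrt p)<t_1+p/P^5$.

**Step 6: displacements of the active units and the winner.** For $j\in A'$, equation (4) reads

$$\dot w_j=-\mu_jw_j+O\big(|h_j|(q_j^2+|b_j|)\big).$$

The last term has integral $O_\prec(g)$. On $[t_0,t_1]$ this follows from (13), since $pg^5=g$. On $[0,t_0]$ and after $t_1$ it follows from (8)–(10), since these intervals have length at most $p/P^5$. Also $\int|\mu_j|\lesssim\int(h_j^2+|h_j|q_j^2)\prec r^2$. This proves item 2 at all times.

For the winner, $\mu\ge0$ whenever $hz\ge0$. This can fail only on $[0,t_2]$ in the fast case, on $[0,t_0]$ for a slow active winner, and on $[0,t_1]$ for a dormant winner. In each case the negative part of $\mu$, which is $O(|h||q|^3)$, has integral $O(P^{-2})$.

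Moreover, $\int|h_\star||b_\star|\prec g$ by (10), using (B4) before $t_1$. Solving (4) orthogonally to $u$ gives the second formula of item 1 at all times, with $c_2=\exp(-\int\mu)$ and $|c_1|\le2K+2$. This formula, item 2 and (10) improve all the bounds in (B3). The continuity argument is complete.

**Step 7: stopping.** The units other than $\star$ contribute $O_\prec(r)$ in norm to the tensor part of (1). Hence $L(t_3)\prec p^{-1/2}+r^2$, and the tolerance is reached before $t_3$.

At the stopping time, (1) gives $|e|^2+\ell\lesssim\varepsilon$. By Lemma 6, the winner is then within $O(\sqrt\varepsilon)$ of $\pm(1,u)$. In particular, stopping occurs after $t_2$. The sign is $\sigma$, because this is the sign of $z$ at $t_2$ and $G$ stays positive afterwards. Item 4 follows from (10), (B1) and the definition of $e$. ∎

## Appendix D. Proof of Theorem 1

By (A2) and Lemma 4, $g/2\le\gamma_c\le\Lambda g$.

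**Tasks assigned to different units are nearly orthogonal.** Let $\Omega$ bound their absolute overlaps before task $k$, and take $j,\gamma$ from (A3). If $s<k$ was not assigned to $j$, then $|u_k\cdot u_s|\le\Omega+\Lambda g$. This suffices if task $k$ is assigned to $j$.

Otherwise the rule gives $|m_j\cdot u_k|\le\Omega+\Lambda g$. Then $|\gamma|\le\Omega+2\Lambda g$, so $|u_k\cdot u_s|\le\Omega+3\Lambda g$ for every $s<k$. We may therefore take $\Omega\le3\Lambda^2g$ throughout.

**Induction.** For a large absolute constant $C$, we prove the following after $k$ tasks.

- **(I1)** Dormant units satisfy $|w_i|\le(k+1)\sqrt P\rho$.
- **(I2)** Each active $w_j$ is within $k\sqrt Pg$ of a linear combination of the teachers assigned to $j$. The absolute values of its coefficients sum to at most $Ck$.
- **(I3)** Each active unit satisfies $|w_j-m_j|\le C\sqrt\varepsilon+k/P$.

These hold initially by (A1). Items 1–3 of Proposition 7 preserve them, provided that the proposition applies and selects the unit and sign prescribed by the rule. We check this for the next teacher $u$.

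By (I3), $|w_j-m_j|\lesssim\Lambda^{-3}$. By (I2), the overlaps $w_j\cdot w_l$ and $w_j\cdot m_l$ are $O_\prec(\sqrt Pg)$ for distinct active units. With (I1), this gives the first three conditions in (7).

The new signs are independent of the current first layer, so $\mathbb E|\sum_Dh_iw_i|^2\le HP^2\rho^2\prec P^2/p$. The last condition in (7) thus fails with probability $O_\prec(P^2/p)$.

By (4), all current weights lie in $V_{k+1}$. Let $j_0,\gamma$ be supplied by (A3), with $\gamma=0$ for the first task. Every $w\in V_{k+1}$ satisfies

$$|w\cdot u-\gamma\,w\cdot m_{j_0}|\le\Lambda g|w|. \tag{15}$$

In particular, $|q_j|\le Pg$ for active $j\ne j_0$. If $|q_{j_0}|\ge P^{-60}$, we are in the fast case, and the rule also selects $j_0$, with the same sign.

Otherwise $|\gamma|\lesssim P^{-60}$. Then (15) gives $|q_i|\le P^{-58}\rho$ on $D$, and $|m_j\cdot u|\le2\Lambda g$ for $j\ne j_0$. Applying (15) to $w_j-m_j$ gives, for every $j\in A$,

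$$q_j=(1+O(\Lambda^{-3}))\,m_j\cdot u+O(\Lambda^{-2}g).$$

We also have

$$
\Big(\frac{32(\pi-3)}{\tau_j}\Big)^{1/4}=(1+O(\Lambda^{-3}))|q_j|,\qquad
\Big(\frac{32(\pi-3)}{\tau_0}\Big)^{1/4}=\gamma_c .
$$

By (A4), the largest of these numbers belongs to the unit chosen by the rule. It exceeds the others by at least $g/(2\Lambda)$, and the others are at most $3\Lambda g$. The gap between the clocks is therefore $\gtrsim p/\Lambda^6$. So the slow case applies, with the prescribed winner and sign.

This completes the induction. Item 1 of the theorem follows from (I1) and (I3).

**Errors on earlier tasks.** Let $h^{(s)}$ be the frozen readout of task $s$. When that task ends, item 4 of the proposition gives $|\sum_{\rm dormant}h_i^{(s)}w_i|\lesssim\sqrt\varepsilon$. By item 3, a later task with initial readout $h$ changes this sum by

$$S\sum_{D'}h_i^{(s)}h_i+u\sum_{D'}h_i^{(s)}h_i\zeta_i+O_\prec(1/P).$$

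The error term includes the possible removal of one recruited unit.

Given the past, $H^{-1}\sum_{D'}h_i^{(s)}h_i$ and $\sum_{D'}h_i^{(s)}h_i\zeta_i$ have mean zero and variance $O_\prec(1/p)$ over the new signs. Both are at most $1/P$ in absolute value, except with probability $O_\prec(P^2/p)$. A union bound over tasks and pairs of tasks leaves a total failure probability below $p^{-1/2}$.

On the remaining event, the dormant units always contribute $O(\sqrt\varepsilon)$ in $L^2$ to the output for task $s$. The active units other than its own contribute $O_\prec(r)$. Its error is therefore

$$
\tfrac12\mathbb E\big(\phi(m'\cdot x)-\phi(m\cdot x)\big)^2+O(\sqrt\varepsilon)
=\frac13-\frac2\pi\arcsin\frac{m\cdot m'}2+O(\Lambda^{-3}).\qquad∎
$$

## Appendix E. Random readouts and random tasks

Take $\Lambda=p^c$ and $T\le p^{c/4}$. We apply Theorem 1 conditionally on the teachers and the readout magnitudes.

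**Readouts.** The dormant set of the rule is independent of the new readout. Let $r_p=p^{-\beta}\sqrt{2\log p}$ in the Gaussian case and $r_p=p^{-\beta}(\log p)/\sqrt2$ in the Laplace case. Chebyshev's inequality and the tail formulas show that, with probability tending to one, all $T$ readouts satisfy

$$H=(1+o(1))p^{1-2\beta},\qquad \sum_ih_i^4\lesssim p^{1-4\beta},\qquad (1-o(1))r_p\le r\le\max_{i\le p}|h_i|\le2r_p .$$

Conditioning on the second largest magnitude shows that $\nu_2>1-1/\Lambda$ has probability $O((\log p)/\Lambda)$ per task. Thus (A2) holds, with $\chi=o(1)$ and

$$(1-o(1))\gamma_p\le\gamma_c\lesssim\gamma_p .$$

Since $\mathbb P(r>(1+\delta)r_p)\lesssim p^{-\delta}$, we have $\gamma_c=(1+o(1))\gamma_p$ uniformly over tasks when $T=p^{o(1)}$.

**Proof of Corollary 2.** Assumption (A3) holds exactly, and (A4) holds when $|\gamma/\gamma_p-1|\ge\delta$. The rule recruits below the threshold and overwrites above it. Apply item 2 of Theorem 1. ∎

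**Proof of Corollary 3.** With probability tending to one, every projection of $u_k$ onto $V_k$ has squared norm $O((T+\log p)/d)\le\Lambda^2g^2$. This gives (A3) with $\gamma=0$.

For (A4), first suppose $d\le\sqrt p\log^2p$. Given the past, the variables $m_j\cdot u_k$ and $(m_j\pm m_l)\cdot u_k$ have densities $O(\sqrt d)$. The probability of any near tie is therefore $O(T^3(\log p)/\Lambda)=o(1)$. For larger $d$, with probability tending to one all teacher overlaps are below $g$, while $\gamma_c\ge2g$.

Theorem 1 now shows that stored tasks have error $o(1)$ and overwritten tasks have error $\frac13+o(1)$. Hence $N=|A|$.

Write $u_k=Z_k/|Z_k|$ for independent standard Gaussian vectors $Z_k$. Let $f_1,f_2,\dots$ be the Gram–Schmidt orthonormalisation of the teachers, and put $Z_{sk}=f_s\cdot Z_k$ for $s<k$. Given the earlier teachers and the readouts, the $Z_{sk}$ are independent standard Gaussians. Since $|u_s-f_s|\lesssim\Lambda g$, with probability tending to one,

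$$\sqrt d\,u_s\cdot u_k=(1+o(1))Z_{sk}+o(1)\qquad\text{uniformly in }s<k.$$

Also $\sqrt d\,\gamma_p=\sqrt{2I}$. When $I\to\infty$, the probability that $|Z_{sk}|$ exceeds $(1+o(1))\sqrt{2I}$ is $\exp(-(1+o(1))I)$.

(a) An overwrite requires such an exceedance. A union bound over the fewer than $T^2$ pairs shows that none occurs.

(b) Let $T'=\min\{T,\lfloor\exp((1-\delta)I)\rfloor\}$. The expected number of exceedances among the first $T'$ tasks is $o(T')$. Since $A$ never shrinks, $N\ge T'/2$ with probability tending to one.

Conversely, suppose at least $\exp((1+\delta)I)$ vectors are stored. Recruitment requires that none of them give an exceedance. This has conditional probability at most $\exp(-\exp(\delta I/2))=o(1/T)$. Thus $N\le\min\{T,\ 1+\exp((1+\delta)I)\}$ with probability tending to one. Let $\delta\to0$.

(c) The previous teacher is always stored, so recruitment at task $k\ge2$ requires $|u_{k-1}\cdot u_k|\le\gamma_c\lesssim\gamma_p$. This has probability $O(\sqrt I)$. A union bound over $k$ completes the proof. ∎
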